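# Additive Regression with Density-Valued Responses Observed Through Two Draws

Claude

*Autonomous unpublished manuscript*

*Abstract:* In this paper, we consider the additive model in a Bayes-Hilbert space when each response density is seen only through $m$ draws. The existing theory reconstructs every density and needs $m\to\infty$. We show that two draws are enough if the error is independent of the predictors, even though the error law is unknown and the densities need not be smooth. For every $m\ge2$, the draws identify Hölder continuous component maps when the exponent exceeds $1/(2m-1)$, and they can fail to do so for every smaller exponent. For smooth component maps, we construct an estimator that avoids the curse of dimensionality and attains the minimax rate for all sample sizes and all $m\ge2$. One draw is not enough, and no finite number of draws is enough if the error only has conditional mean zero.

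## 1 Introduction

Densities arise as responses whenever each subject is described by a distribution. Bayes-Hilbert spaces give them a linear structure, and regression in these spaces has been developed by Talská et al. (2018) and Jeon and Park (2020), among others. In practice, one sees only $m$ draws from each of the $n$ densities. The usual remedy is to estimate the densities first, as in Petersen and Müller (2016) and Han et al. (2020). Jeon and Van Bever (2022) justified this remedy for additive regression in Bayes-Hilbert spaces. For Lipschitz densities on a $q$-dimensional domain, their error bounds contain the reconstruction error, whose bound is at best of order $(\log n/m)^{1/(q+2)}$. This leaves open how many draws the regression problem itself requires.

Several methods avoid reconstruction. Maier et al. (2025) fit an additive model directly to draws that are independent given the predictors, so that there is no random error density. Steyer and Greven (2023) treat the densities as latent variables with a finite-dimensional Gaussian law. In the Wasserstein geometry, Zhou and Müller (2024) use empirical measures as responses, and Bourarach et al. (2026) obtain minimax rates for barycenters, which do not tend to zero for fixed $m$. We know of no earlier consistency result for the additive model with a bounded number of draws and an unspecified error law.

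To describe the model, let $(\mathcal S,\lambda)$ be a probability space. Integrals over $\mathcal S$, the inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|$ refer to $L^2(\lambda)$. The map $\operatorname{clr}(g)=\log g-\int\log g$ identifies the Bayes-Hilbert space with $\mathbb H=\{g\in L^2(\lambda):\int g=0\}$. We write the component maps in these coordinates and absorb the intercept into the error density $\epsilon$. The additive model with predictors $\xi=(\xi_1,\dots,\xi_d)$, $\xi_j\in\mathbb R^{L_j}$, is then $Y=Y_\xi$, where
$$
Y_x=\frac{e^{f(x)}\epsilon}{\langle e^{f(x)},\epsilon\rangle},\qquad f(x)=\sum_{j=1}^d f_j(x_j),\qquad f_j(x_j)\in\mathbb H. \tag{1.1}
$$
Our targets are the $f_j$ on $D_j=[0,1]^{L_j}$, centered by $\int_{D_j}f_j(u)\,du=0$. We put $D=\prod_jD_j$. For i.i.d. copies $(\xi^i,Y^i)$, $1\le i\le n$, we observe $\xi^i$ and conditionally independent draws $S^i_1,\dots,S^i_m$ from $Y^i$.

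Assuming that $\epsilon$ is independent of $\xi$, we obtain two main results. The first is that the Hölder exponent $1/(2m-1)$ is the threshold for identifying the $f_j$ from $m\ge2$ draws. The second concerns component maps with smoothness $\nu_j>\max\{1,L_j/2\}$ in $x_j$ and $\alpha$ on $\mathcal S=[0,1]^q$. For all $m\ge2$, the minimax rate for $f_j$ is
$$
n^{-\nu_j/(2\nu_j+L_j)}+(nm)^{-1/(2+L_j/\nu_j+q/\alpha)}. \tag{1.2}
$$

Our starting point has a binary precursor. Neuhaus et al. (1991) observed that, to first order, a random intercept attenuates a logistic regression slope by one minus the intracluster correlation. We use an exact operator version of this relation.

Section 2 treats identification. Section 3 constructs the estimator, Section 4 gives its error rate and the matching lower bound, and Section 5 concludes. The Supplementary Material contains the proofs.

## 2 Identification of component maps

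We work under the following condition, where $B\ge2$ is a constant and $\bar\epsilon=\sup_s\epsilon(s)$.

**Condition (A).**

- (A1) $\xi$ has a density $p$ with $p\ge1/B$ on $D$.
- (A2) $\epsilon$ is independent of $\xi$, $\mathrm E(\bar\epsilon^{\,k})\le B^{k^2}$ for all $k\ge1$, and $\mathrm E(\epsilon(s)\epsilon(t))\ge1/B$ for all $s,t\in\mathcal S$.
- (A3) $|f_j(u)(s)|\le B$ for all $j$, $u\in D_j$ and $s\in\mathcal S$.

The moment requirements in (A2) hold for some $B$ if $\epsilon$ is bounded away from zero and infinity. They also hold if $\operatorname{clr}(\epsilon)$ is a Gaussian process with bounded paths. Neither $\epsilon$ nor $p$ has to be continuous, and the support of $\xi$ may be unbounded. Throughout, $c$ and $C$ denote generic positive constants.

Define $\mu(x)=\mathrm E(Y_x)$ and the operator $H(x)$ on $\mathbb H$ by
$$
H(x)g=\mathrm E\big(Y_x\,g-Y_x\langle Y_x,g\rangle\big).
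$$
Both are determined by the conditional density $\mathrm E(Y_x(s)Y_x(t))$ of two draws. Since $c\epsilon\le Y_x\le C\epsilon$, we have, for $g\in\mathbb H$,
$$
c\|g\|^2\le\langle g,H(x)g\rangle=\frac12\iint(g(s)-g(t))^2\,\mathrm E(Y_x(s)Y_x(t))\le C\|g\|^2. \tag{2.1}
$$
If $f_j$ is smooth, then differentiating (1.1) gives
$$
\nabla_{x_j}\mu(x)=H(x)\nabla f_j(x_j). \tag{2.2}
$$
Hence, two draws determine $\nabla f_j$. Jeon and Van Bever (2022) also allow component maps that are only Hölder continuous. For these, (2.2) is unavailable, and the number of draws matters.

**Theorem 1.** *Let $m\ge2$. Suppose that two models satisfy condition (A), and that the component maps of both satisfy*
$$
\|f_j(u)-f_j(u')\|=o\big(|u-u'|^{1/(2m-1)}\big)\quad\text{uniformly on }D_j\text{ as }|u-u'|\to0.
$$
*If the models give the same law to $(\xi,S_1,\dots,S_m)$, then their component maps coincide on the sets $D_j$.*

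**Theorem 2.** *Let $m\ge2$, $d=L_1=1$, and let $\mathcal S=[0,1]$ with Lebesgue measure. There are two models that give the same law to $(\xi,S_1,\dots,S_m)$ and have different component maps. Both satisfy condition (A) for some $B$, have $\epsilon>0$ and $\mathrm E\|\operatorname{clr}(\epsilon)\|^2<\infty$, and obey*
$$
\|f_1(u)-f_1(u')\|_\infty\le C|u-u'|^{1/(2m-1)}\log(e/|u-u'|).
$$

Thus, two draws identify the class of Hölder maps with exponent $\nu>1/3$. Exactly three are needed for $1/5<\nu<1/3$, exactly four for $1/7<\nu<1/5$, and so on.

Theorem 1 holds because $m$ draws determine an increment of $f$ up to an error of order $2m-1$ in that increment. For $m=2$, this resembles the cubic remainder behind the exponent $1/3$ in Constantin et al. (1994). Theorem 2 uses a polynomial that increases along a curve of its own critical points. That such behavior is possible goes back to Whitney (1935) and, in infinite dimensions, Kupka (1965). The main work is to realize it exactly with two probability laws for $\epsilon$.

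The next proposition shows that neither $m\ge2$ nor independence can be dropped.

**Proposition 1.** *Let $d$, $L_1$ and $\mathcal S$ be as in Theorem 2. (i) For $m=1$, real analytic component maps are not identified under condition (A). (ii) If independence in (A2) is weakened to constancy of $\mathrm E(\operatorname{clr}(\epsilon)\mid\xi)$, then linear component maps are not identified for any finite $m$.*

The proof of (ii) also shows that the intercept $\mathrm E(\operatorname{clr}(\epsilon))$ is not identified, even under independence.

## 3 Estimation method

We fix $j$ and write $u=x_j$ and $L=L_j$. The method uses the smoothness orders $\nu_k>\max\{1,L_k/2\}$ of the component maps, and we write $\nu=\nu_j$. Let $V\subset\mathbb H$ be a finite-dimensional space of bounded functions and let $\Pi$ be the orthogonal projection onto $V$. Define
$$
M(u)=\Pi\int\mu(x)\,dx_{-j},\qquad \bar H(u)=\int H(x)\,dx_{-j},\qquad A(u)=\Pi\bar H(u)|_V,
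$$
where the integrals are over $\prod_{k\ne j}D_k$. By additivity, (2.2) gives
$$
\nabla M(u)=\Pi\bar H(u)\nabla f_j(u). \tag{3.1}
$$
We estimate $M$ and $A$ and then solve an empirical version of (3.1).

Let $\varphi(s)\in V$ satisfy $\langle\varphi(s),g\rangle=g(s)$ for all $g\in V$. Put $m'=\lfloor m/2\rfloor$, $\Delta^i_l=\varphi(S^i_{2l})-\varphi(S^i_{2l-1})$ and
$$
U^i=\frac1m\sum_{l=1}^m\varphi(S^i_l),\qquad \Sigma^i=\frac1{2m'}\sum_{l=1}^{m'}\Delta^i_l\otimes\Delta^i_l .
$$
Given $\xi^i$, these have means $\Pi\mu(\xi^i)$ and $\Pi H(\xi^i)|_V$.

Estimating $M$ and $A$ is a marginal integration problem (Linton and Nielsen, 1995). The difficulty is that $\mu$ and $H$ are not additive, and $p$ is unknown and possibly rough. However, $\mu$ and $H$ have mixed smoothness. We exploit this through balancing weights of the kind used by Huang et al. (2007) and Hirshberg and Wager (2021). Fix $\beta_k\in(L_k/2,\nu_k)$ and let $\mathcal R$ be the Hilbert tensor product of the Sobolev spaces $W^{\beta_k,2}(D_k)$. It has a bounded reproducing kernel $\mathcal K$ on $D\times D$.

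Partition $D_j$ into cubes $I_a=u_a+h[0,1]^L$, where $1/h$ is an integer. For $x\in D$ with $x_j\in I_a$, let $T_ax\in D$ be obtained by replacing $x_j$ with $(x_j-u_a)/h$. Let $\{\psi_b\}$ be an orthonormal basis of the polynomials of degree less than $\nu$ in $L^2([0,1]^L)$. For each $(a,b)$, let $w^{ab}\in\mathbb R^n$ minimize
$$
\sup_{\|G\|_{\mathcal R}\le1}\Big|\sum_iw_iG(T_a\xi^i)-\int_D\psi_b(x_j)G(x)\,dx\Big|^2+\sum_iw_i^2+nh^L\max_iw_i^2, \tag{3.2}
$$
subject to $w_i=0$ unless $\xi^i\in D$ and $\xi^i_j\in I_a$. The first term is a quadratic function of $w$ computed from $\mathcal K$, so this is a finite-dimensional, strictly convex problem.

Take a smooth partition of unity $\{\chi_a\}$ on $D_j$ such that $|\nabla\chi_a|\le C/h$ and $\chi_a$ vanishes at distance more than $h$ from $I_a$. With $\Theta_{ab}(u)=\chi_a(u)\psi_b((u-u_a)/h)$, set
$$
\hat M(u)=\sum_{a,b}\Theta_{ab}(u)\sum_iw_i^{ab}U^i,\qquad \hat A(u)=\sum_{a,b}\Theta_{ab}(u)\sum_iw_i^{ab}\Sigma^i .
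$$
We define $\hat f_j(u)$ as the projection of
$$
\int_{D_j}\int_0^1\hat A(u_t)^{-1}\frac{d}{dt}\hat M(u_t)\,dt\,du',\qquad u_t=u'+t(u-u'), \tag{3.3}
$$
onto the ball of radius $B$ in $\mathbb H$. If $\hat A$ is not positive definite throughout $D_j$, we set $\hat f_j=0$.

## 4 Error rates

We write $C^\nu$ for the Hölder space with $\lceil\nu\rceil-1$ derivatives, the highest of which are Hölder continuous with exponent $\nu-\lceil\nu\rceil+1$.

**Condition (B).**

- (B1) For all $1\le k\le d$, $\nu_k>\max\{1,L_k/2\}$ and $\sup_s\|f_k(\cdot)(s)\|_{C^{\nu_k}(D_k)}\le B$.
- (B2) For some $\gamma>0$ and each integer $K\ge1$, a space $V=V_K$ is given such that $\sup_s\|\varphi(s)\|^2\le BK$ and $\sup_{u\in D_j}\|f_j(u)-\Pi f_j(u)\|\le BK^{-\gamma}$.

Condition (B1) covers twice differentiable components of dimension up to three. If $\mathcal S=[0,1]^q$ and the $f_j(u)$ are bounded in $C^\alpha(\mathcal S)$, then centered piecewise polynomials on $\lceil K^{1/q}\rceil^q$ cubes satisfy (B2) with $\gamma=\alpha/q$, after enlarging $B$. We also allow $\gamma=\infty$, meaning that $V_1$ contains every $f_j(u)$. This covers compositional responses, for which $\mathcal S$ is finite and $V_1=\mathbb H$. Define
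$$
\delta_{n,m}=n^{-\nu/(2\nu+L)}+(nm)^{-1/(2+L/\nu+1/\gamma)}.
$$

**Theorem 3.** *Suppose that conditions (A) and (B) hold. Take $h=1/\lceil\delta_{n,m}^{-1/\nu}\rceil$ and $K=\lceil\delta_{n,m}^{-1/\gamma}\rceil$. Then, for all $n\ge1$ and $m\ge2$,*
$$
\sup_{u\in D_j}\mathrm E\|\hat f_j(u)-f_j(u)\|^2\le C\delta_{n,m}^2 .
$$
*The constant is uniform in $n$, $m$ and the models satisfying the conditions.*

**Theorem 4.** *Let $\mathcal S=[0,1]^q$ with Lebesgue measure and $\gamma=\alpha/q$. Let $\mathcal P$ be the class of models satisfying (A), (B1) and $\sup_u\|f_j(u)\|_{C^\alpha(\mathcal S)}\le B$. There is $c>0$ such that, for all $n\ge1$ and $m\ge2$,*
$$
\inf_{\check f_j}\sup_{\mathcal P}\mathrm E\int_{D_j}\|\check f_j(u)-f_j(u)\|^2du\ge c\,\delta_{n,m}^2,
$$
*where the infimum is over all estimators.*

Together, the theorems establish (1.2). The rate does not involve the number or the dimensions of the other components. Its first term is the minimax rate for perfectly observed densities, and that rate is attainable exactly when
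$$
m\gtrsim n^{q\nu/\{\alpha(2\nu+L)\}}.
$$
This parallels the transition found by Cai and Yuan (2011) for discretely observed curves. For compositional responses, Theorem 3 gives the rate $n^{-\nu/(2\nu+L)}$ already with $m=2$.

**Remark 1.** For $L=q=\alpha=1$ and $\nu=2$, the rate is $n^{-2/5}+(nm)^{-2/7}$. Two draws give $n^{-2/7}$, and $m\asymp n^{2/5}$ draws give $n^{-2/5}$. The bound obtained from Proposition 5 and Theorem 3 of Jeon and Van Bever (2022) tends to zero only if $m/\log n\to\infty$, and reaches $n^{-2/5}$ only if $m\gtrsim n^{6/5}\log n$. The assumptions are not nested. They need Lipschitz densities, but allow imperfect predictors and errors that depend on the predictors, and they measure smoothness in $x_j$ in the Hilbert norm. Proposition 1 shows that their assumption on the errors must be strengthened when $m$ is bounded.

## 5 Conclusion

When the error is independent of the predictors, the effects in an additive density regression can be recovered without estimating any individual density or the error law. We found the smoothness threshold for identification for each $m\ge2$, and the minimax rate for smooth components over all sampling regimes. Identification at the exponent $1/(2m-1)$ itself is settled only up to a logarithmic factor in the modulus of continuity. We have not determined the rates outside condition (B1), and our tuning uses the smoothness orders.

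# Supplementary Material

Notation introduced within a proof is local to it. We use three standard results.

*Rosenthal's inequality* (see Pinelis, 1994). For independent random elements $X_i$ of a Hilbert space and $k\ge1$,
$$
\mathrm E\Big\|\sum_i(X_i-\mathrm EX_i)\Big\|^{2k}\le C_k\Big\{\Big(\sum_i\mathrm E\|X_i\|^2\Big)^k+\sum_i\mathrm E\|X_i\|^{2k}\Big\}.
$$

*The matrix Bernstein inequality* (Tropp, 2012, Theorem 1.4). Let $X_i$ be independent centered self-adjoint operators on $V$ with $\|X_i\|_{\rm op}\le R$ and $\|\sum_i\mathrm EX_i^2\|_{\rm op}\le\sigma^2$. Then
$$
\mathrm P\Big(\Big\|\sum_iX_i\Big\|_{\rm op}\ge t\Big)\le2\dim(V)\exp\{-t^2/(2\sigma^2+2Rt/3)\}.
$$

*Assouad's lemma* (Tsybakov, 2009, Section 2.7.2). Let the targets be $\sum_a\omega_ag_a$, with finitely many orthogonal $g_a$ and $\omega_a\in\{-1,1\}$. Suppose that changing one sign changes the law of the data by at most $1/2$ in total variation. Then every estimator has maximal mean squared error at least $c\sum_a\|g_a\|^2$.

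## S.1 Some general lemmas

The two lemmas in this section are used for Theorem 2.

Let $m\ge2$ and $N=2m-1$. Put $e_0=1$, $e_{2k}(t)=\cos kt$ and $e_{2k+1}(t)=\sin kt$ for $k\ge1$. Put $b_0=1$ and
$$
b_{2k}=b_{2k+1}=(1+i)\,2^{-i/N}l^{-3}\qquad\text{for }k=2^il\text{ with }l\text{ odd}.
$$
Then $\sum_kb_k<\infty$, and for $x,x'\in[0,1]$,
$$
\sum_{k\ge2}b_k|e_k(x)-e_k(x')|\le C\sum_{i\ge0}(1+i)2^{-i/N}\min\{1,2^i|x-x'|\}\le C|x-x'|^{1/N}\log\frac e{|x-x'|}. \tag{S.1}
$$
Define the curve $\mathbf e(x)=(b_ke_k(x))_{k\ge2}$ in $\ell^\infty$.

**Lemma S.1.** *There is a polynomial $\Phi$ of degree at most $N$ in the variables $(v_k)_{k\ge2}$, with absolutely summable coefficients, such that for every $x\in[0,1]$,*
$$
\Phi(\mathbf e(x)+v)=x+O(\|v\|_\infty^m)\qquad\text{as }\|v\|_\infty\to0.
$$

*Proof.* Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Let $\mathcal A\subset\mathbb T^N$ be the compact set of points with at least $m$ equal coordinates. Their common value $\operatorname{maj}(t)$ is unique and is continuous on $\mathcal A$. Let $\mathcal A_0$ be the subset on which it lies in $[0,1]$.

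Put $\sigma(t)=\sum_{l=1}^Ne^{\mathrm it_l}$. On $\mathcal A$, the number $\sigma(t)e^{-\mathrm i\operatorname{maj}(t)}$ has real part at least $m-(m-1)=1$. Its argument $R(t)\in(-\pi/2,\pi/2)$ is therefore continuous. Define
$$
G(t)=R(2t)-2R(t)\ \text{ on }\mathcal A,\qquad G_0(t)=\operatorname{maj}(t)+R(t)\ \text{ on }\mathcal A_0 .
$$
These are continuous determinations of the arguments of $\sigma(2t)/\sigma(t)^2$ and $\sigma(t)$, which are smooth and nonzero near $\mathcal A$. Hence, each agrees locally with a smooth function. A partition of unity extends them to real functions in $C^\infty(\mathbb T^N)$, and averaging over permutations makes the extensions symmetric.

As in the construction of conjugacies of expanding maps (Shub, 1969), consider
$$
F(t)=G_0(t)+\sum_{i\ge0}2^{-i-1}G(2^it).
$$
On $\mathcal A_0$ the series telescopes to $-R(t)$, so $F=\operatorname{maj}$ there.

Expand $F(t)=\sum_{\mathbf k}c_{\mathbf k}\prod_{l=1}^Nb_{k_l}e_{k_l}(t_l)$ over $\mathbf k\in\{0,2,3,\dots\}^N$. For every $k\ge0$, the weight attached to the frequency $2^ik$ is at least $c(1+i)2^{-i/N}(1+k)^{-3}$. The Fourier coefficients of $G$ and $G_0$ decay faster than any power. Thus, $G_0$ makes a finite contribution to $\sum|c_{\mathbf k}|$, and the $i$th term of the series contributes at most $C(1+i)^{-N}$. It follows that $\sum|c_{\mathbf k}|<\infty$.

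Set $\Phi(v)=\sum_{\mathbf k}c_{\mathbf k}v_{k_1}\cdots v_{k_N}$ with $v_0=1$. Then $\Phi(\mathbf e(x))=F(x,\dots,x)=x$. By symmetry, the coefficient of each monomial of degree $r\ge1$ in $\Phi(\mathbf e(x)+v)$ is a multiple of a Fourier coefficient, at a nonzero frequency, of
$$
(t_1,\dots,t_r)\mapsto F(t_1,\dots,t_r,x,\dots,x).
$$
For $r\le m-1$, this function is identically $x$. All terms of degrees $1,\dots,m-1$ therefore vanish. ∎

The next lemma represents certain products by signed mixtures. Let $\mathcal C$ be the set of nonzero, finitely supported, nonnegative sequences indexed by $k\ge1$. For a signed measure $Q$ on $\mathcal C$ and a positive sequence $z$ bounded away from zero and infinity, write
$$
W_Q(z)=\int\log(1+a\cdot z)\,Q(da).
$$
Define the density $\kappa(y)=(\pi\cosh y)^{-1}$ and the functions
$$
\ell_r(t)=\int_{\mathbb R}\frac{\kappa^{(r)}(y)}{1+e^yt}\,dy,\qquad \ell=\ell_0 .
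$$
For a law $\rho$ on $\mathcal C$, let $\kappa*\rho$ be the law of $e^ya$, where $y\sim\kappa$ and $a\sim\rho$ are independent. For $a^0,\dots,a^k\in\mathcal C$, let $\rho[a^0,\dots,a^k]$ be the law of
$$
\bar a=\sum_{i=0}^kt_ie^{y_i}a^i,
$$
where $(t_0,\dots,t_k)$ is uniform on the simplex and, independently, the $y_i$ are i.i.d. with density $\kappa$.

**Lemma S.2.** *For $k,r\ge0$, there is a signed measure $Q$ of total mass zero such that*
$$
W_Q(z)=\ell_r(a^0\cdot z)\prod_{i=1}^k\ell(a^i\cdot z)-\mathrm I(r=0),\qquad |Q|\le r!\,C^{k+r+1}\,\kappa*\rho[a^0,\dots,a^k].
$$
*Here $C$ is absolute, and $Q$ depends measurably on $a^0,\dots,a^k$.*

*Proof.* Put $g(y)=\kappa^{(r)}(y_0)\prod_{i\ge1}\kappa(y_i)$ and $X=\bar a\cdot z$. By Feynman's formula $\prod_{i=0}^kZ_i^{-1}=\mathrm E_t(\sum_it_iZ_i)^{-k-1}$, the product in the lemma equals $\mathrm E_t\int(1+X)^{-k-1}g(y)\,dy$.

Let $\partial=\sum_i\partial/\partial y_i$, so that $\partial X=X$. The identities $(1+X)^{-1}=1-\partial\log(1+X)$ and $(1+X)^{-i-1}=(1+\partial/i)(1+X)^{-i}$ give
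$$
(1+X)^{-k-1}=1-\partial\prod_{i=1}^k(1+\partial/i)\log(1+X).
$$
Since $g$ and its derivatives decay exponentially, we may integrate by parts. The product becomes
$$
\mathrm I(r=0)+\mathrm E_t\int\log(1+X)\,g^*(y)\,dy,\qquad g^*=\partial\prod_{i=1}^k(1-\partial/i)\,g .
$$
Let $Q$ be the image under $\bar a$ of the product of $g^*(y)\,dy$ and the law of $t$. Its mass is $\int g^*=0$.

For complex $|v|\le1$, we have $|\kappa(y+v)|\le C\kappa(y)$. Two applications of Cauchy's estimate with radius $1/2$ give
$$
|\partial^lg(y)|\le l!\,2^l\,r!\,2^r\,C^{k+1}\prod_{i=0}^k\kappa(y_i).
$$
The coefficient of $\partial^{l+1}$ in $g^*$ is at most $\binom kl/l!$ in absolute value. Summing over $l$ and enlarging $C$, we get $|g^*|\le r!\,C^{k+r+1}\prod_i\kappa(y_i)$.

Finally, $\kappa*\rho[a^0,\dots,a^k]$ is obtained in the same way as $Q$, with $g^*$ replaced by
$$
\int\kappa(v)\prod_i\kappa(y_i-v)\,dv\ge c\,e^{-k-1}\prod_i\kappa(y_i).
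$$
The inequality follows by restricting to $|v|\le1$. This proves the bound on $|Q|$. ∎

## S.2 Specific lemmas

In this section, the assumptions of Theorem 3 hold. Write $\delta=\delta_{n,m}$ and $n_h=nh^L$. The choices of $h$ and $K$ give
$$
h^\nu\asymp\delta,\qquad \sup_u\|f_j(u)-\Pi f_j(u)\|\le C\delta,\qquad \frac{1+K/m}{n_h}\le C\delta^2,\qquad n^{-1/2}\le\delta\le2n^{-c}. \tag{S.2}
$$
In particular, $n_h\ge c$. Also, the number of pairs $(a,b)$ and $\dim V=\int\|\varphi\|^2\le BK$ are at most polynomial in $n$.

**Lemma S.3.** *Let $G(x)$ be $\langle g,\mu(x)\rangle$ or $\langle g,H(x)g'\rangle$, where $g,g'\in\mathbb H$ are unit vectors. Then $\|G\circ T_a^{-1}\|_{\mathcal R}\le C$. Moreover, the $C^\nu(D_j)$ norms of $M$, $\bar H$ and $A$ are at most $C$, where operators carry the operator norm.*

*Proof.* Define the mixed Hölder spaces $\mathcal X_0=\mathbb R$ and $\mathcal X_k=C^{\nu_k}(D_k;\mathcal X_{k-1})$. By Leibniz's rule, multiplication is a bounded bilinear map on each of them.

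If $F\ge c$ pointwise and $\|F\|_{\mathcal X_k}\le C$, then $\|1/F\|_{\mathcal X_k}$ is bounded as well. Indeed, by induction, $1/F$ is bounded in $\mathcal X_{k-1}$ for each fixed $x_k$. Its derivatives and increments in $x_k$ are then controlled by $\partial(1/F)=-F^{-2}\partial F$ and $1/F_1-1/F_2=(F_2-F_1)/(F_1F_2)$.

For each $s$, the product $e^{f(x)(s)}=\prod_ke^{f_k(x_k)(s)}$ has $\mathcal X_d$ norm at most $C$. So has its average $\langle e^{f(x)},\epsilon\rangle$, which is at least $c$. Hence, $x\mapsto Y_x(s)$ has norm at most $C\bar\epsilon$, and $x\mapsto Y_x(s)Y_x(t)$ has norm at most $C\bar\epsilon^2$. We take expectations and integrate against $g(s)$, $g(s)g'(s)$ or $g(s)g'(t)$, each of which has $L^1$ norm at most one. This gives $\|G\|_{\mathcal X_d}\le C$ uniformly in $g,g'$, and the second assertion follows.

Composition with $T_a^{-1}$ does not increase the $\mathcal X_d$ norm. For any Hilbert space $\mathcal H$ and $\beta_k<\nu_k$, the Sobolev-Slobodeckij formula for the norm gives a continuous embedding
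$$
C^{\nu_k}(D_k;\mathcal H)\subset W^{\beta_k,2}(D_k;\mathcal H)=W^{\beta_k,2}(D_k)\otimes\mathcal H.
$$
By induction, $\mathcal X_d$ embeds continuously in $\mathcal R$. ∎

**Lemma S.4.** *The minimum value $J_{ab}$ of (3.2) satisfies $\mathrm E(J_{ab}^k)\le C_kn_h^{-k}$ for every $k\ge1$.*

*Proof.* We evaluate (3.2) at the inverse density weights
$$
w_i=\frac{\psi_b((\xi^i_j-u_a)/h)}{n_h\,p(\xi^i)}\,\mathrm I(\xi^i\in D,\ \xi^i_j\in I_a).
$$
By (A1), $|w_i|\le C/n_h$ and $\sum_i\mathrm E(w_i^2)\le C/n_h$. The third term of (3.2) is thus at most $C/n_h$.

A change of variables gives $\mathrm E\sum_iw_iG(T_a\xi^i)=\int_D\psi_b(x_j)G(x)\,dx$. The first term therefore equals $\|\sum_i(X_i-\mathrm EX_i)\|_{\mathcal R}^2$, where $X_i=w_i\mathcal K(T_a\xi^i,\cdot)$ and $\|X_i\|_{\mathcal R}\le C|w_i|$. Rosenthal's inequality, applied to the $X_i$ and to the $w_i^2$, bounds the $k$th moments of the first two terms by $C_kn_h^{-k}$. ∎

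**Lemma S.5.** *For every $u\in D_j$ and every nonrandom unit vector $g\in V$,*
$$
\mathrm E\|(\hat M-M)(u)\|^2+h^2\,\mathrm E\|\nabla(\hat M-M)(u)\|^2+\mathrm E\|(\hat A-A)(u)g\|^2\le C\delta^2. \tag{S.3}
$$
*Moreover, the event $\mathcal E=\{\sup_u\|\hat A(u)-A(u)\|_{\rm op}\le h\}$ has probability at least $1-C/n$.*

*Proof.* For a vector-valued map $F$ on $D_j$, put
$$
c_{ab}(F)=\int_{[0,1]^L}\psi_b(t)F(u_a+ht)\,dt,\qquad \mathcal QF=\sum_{a,b}\Theta_{ab}\,c_{ab}(F).
$$
The operator $\mathcal Q$ is local and reproduces polynomials of degree less than $\nu$. Also, $\sum_{a,b}(|\Theta_{ab}|+h|\nabla\Theta_{ab}|)\le C$. Subtracting a Taylor polynomial and using Lemma S.3, we get
$$
\sup_u\big(\|(\mathcal QF-F)(u)\|+h\|\nabla(\mathcal QF-F)(u)\|\big)\le Ch^\nu\le C\delta
$$
for $F=M$ and $F=A$. It remains to bound the errors in the coefficients.

Fix $(a,b)$, and write $w=w^{ab}$ and $J=J_{ab}$. By Lemma S.3 and (3.2), the conditional means of
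$$
\sum_iw_iU^i-c_{ab}(M)\quad\text{and}\quad\sum_iw_i\Sigma^i-c_{ab}(A),
$$
given all the predictors, have norm at most $CJ^{1/2}$.

Put $\Gamma^i=\mathrm E(\Sigma^i\mid Y^i)$. For $\xi^i\in D$, the bounds $Y^i\le C\bar\epsilon^i$ and $\|\varphi\|^2\le BK$ give
$$
\|\mathrm E(U^i\mid Y^i)\|+\|\Gamma^i\|_{\rm op}\le C\bar\epsilon^i,\qquad \big\|\mathrm E\big((\Delta^i_l\otimes\Delta^i_l)^2\mid Y^i\big)\big\|_{\rm op}\le CK\bar\epsilon^i, \tag{S.4}
$$
where $\bar\epsilon^i$ is the value of $\bar\epsilon$ for subject $i$. Consequently, given $\xi^i$, each of $U^i$ and $\Sigma^ig$ has total variance at most $C(1+K/m)$. The subjects are conditionally independent and $\sum_iw_i^2\le J$. The corresponding coefficient errors therefore have mean square at most $C(1+K/m)\mathrm E(J)\le C\delta^2$. This proves (S.3).

Since $\nu>1$, (S.2) lets us choose $\eta>0$ such that $n^\eta\delta/h\to0$ uniformly in $m$. By Lemma S.4, (A2) and Markov's inequality, with probability at least $1-C/n$,
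$$
\max_{a,b}J_{ab}\le n^{\eta/2}/n_h,\qquad \max_i\bar\epsilon^i\le n^{\eta/2}. \tag{S.5}
$$
The first bound implies $\max_i|w_i|\le n^{\eta/4}/n_h$. We split the centered coefficient into
$$
\sum_iw_i(\Sigma^i-\Gamma^i)+\sum_iw_i\big(\Gamma^i-\mathrm E(\Gamma^i\mid\xi^i)\big).
$$

For the first sum, we condition on predictors and errors satisfying (S.5). It is then a sum of $nm'$ independent centered operators.

For the second sum, we condition on predictors satisfying the first bound in (S.5), and replace $\Gamma^i$ with $\Gamma^i\,\mathrm I(\bar\epsilon^i\le n^{\eta/2})$. This leaves the $\Gamma^i$ unchanged on (S.5). By (A2), it changes the conditional mean by at most
$$
C(nJ)^{1/2}\,\mathrm E\{\bar\epsilon\,\mathrm I(\bar\epsilon>n^{\eta/2})\}\le CJ^{1/2}.
$$

By (S.2) and (S.4), the matrix Bernstein inequality applies to both sums with $\sigma^2=Cn^\eta\delta^2$ and $R=Cn^{3\eta/4}\delta^2$. At $t=n^\eta\delta$, its bound is at most $2\dim(V)\exp(-cn^{\eta/4})$. A union bound over $(a,b)$ gives $\sup_u\|\hat A(u)-A(u)\|_{\rm op}\le Cn^\eta\delta$ with probability at least $1-C/n$. This is at most $h$ for large $n$, and enlarging $C$ covers the remaining $n$. ∎

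## S.3 Proof of Theorem 1

We mark the second model with a tilde. The conditional density $\mathrm E\prod_{l=1}^mY_x(s_l)$ is continuous in $x$ as an element of $L^1(\mathcal S^m)$. By (A1), it is the same in both models for every $x\in D$, and so are its marginals.

Let $P$ be the polynomial part of $R(z)=z^{-m}(z-1)^{2m-1}$. It has degree $m-1$. Since $z^{-1}R(1/z)=-R(z)$, we have
$$
R(z)=P(z)-z^{-1}P(1/z). \tag{S.6}
$$
The binomial formula and $R'(1)=0$ give
$$
P(1)=(-1)^{m-1}\binom{2m-2}{m-1}\ne0,\qquad 2P'(1)=-P(1). \tag{S.7}
$$

Fix $x,y\in D$. For positive $g$ bounded away from zero and infinity, define
$$
\Psi(g)=g\,\mathrm E\{Y_xP(\langle g,Y_x\rangle)\}-\mathrm E\{Y_yP(\langle1/g,Y_y\rangle)\}.
$$
Each term involves moments of order at most $m$ at a single predictor value. Hence, $\Psi$ is the same in both models.

Put $w=e^{f(y)-f(x)}/\int e^{f(y)-f(x)}$, define $\tilde w$ likewise, and let $\tau=\|f(y)-f(x)\|+\|\tilde f(y)-\tilde f(x)\|$. By (A3), $c\le w,\tilde w\le C$ and $\|w-1\|+\|\tilde w-1\|\le C\tau$.

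With $Z=\langle w,Y_x\rangle$, we have $Y_y=wY_x/Z$ and $\langle1/w,Y_y\rangle=1/Z$. Thus, (S.6) gives $\Psi(w)=w\,\mathrm E(Y_xR(Z))$. Here $Z\ge c$ and $|Z-1|\le C\tau\bar\epsilon$. Arguing in the same way in the second model, we get
$$
\|\Psi(w)\|+\|\Psi(\tilde w)\|\le C\tau^{2m-1}. \tag{S.8}
$$

Let $\Delta=w-\tilde w\in\mathbb H$. At a point $g$ of the segment from $\tilde w$ to $w$, the derivative of $\Psi$ in the direction $\Delta$ is
$$
\Delta\,\mathrm E\{Y_xP(\langle g,Y_x\rangle)\}+\mathrm E\{gY_xP'(\langle g,Y_x\rangle)\langle\Delta,Y_x\rangle\}+\mathrm E\{Y_yP'(\langle1/g,Y_y\rangle)\langle\Delta,Y_y/g^2\rangle\}.
$$
The arguments of $P$ and $P'$ are bounded and lie within $C\tau\bar\epsilon$ of one. The functions $gY_x$, $Y_y$ and $Y_y/g^2$ lie within $C\tau\bar\epsilon^2$ of $Y_x$ in $L^2$. By (A2) and (S.7), the derivative therefore differs by at most $C\tau\|\Delta\|$ from
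$$
P(1)\Delta\,\mathrm E(Y_x)+2P'(1)\mathrm E(Y_x\langle\Delta,Y_x\rangle)=P(1)H(x)\Delta.
$$
Integrating along the segment and using (2.1), we obtain $\|\Psi(w)-\Psi(\tilde w)\|\ge c\|\Delta\|$ for small $\tau$. With (S.8), this yields
$$
\|(f-\tilde f)(y)-(f-\tilde f)(x)\|=\|\operatorname{clr}(w)-\operatorname{clr}(\tilde w)\|\le C\|\Delta\|\le C\tau^{2m-1}=o(|x-y|).
$$
Hence, $f-\tilde f$ is constant on $D$. Each $f_j-\tilde f_j$ is then constant, and it is zero by the centering. ∎

## S.4 Proof of Theorem 2

We first fix a small $\eta>0$ and then a small $\theta>0$ depending on $\eta$.

*Step 1: a flat function.* Since $\ell$ is smooth with $\ell'<0$, we may define, for $x\in[0,1]$ and $k\ge2$,
$$
z_k(x)=\ell^{-1}\big(\ell(1)+\eta b_ke_k(x)\big),\qquad \phi(z)=\Phi\Big(\big((\ell(z_k)-\ell(1))/\eta\big)_{k\ge2}\Big).
$$
The coordinate $z_1(x)$ does not enter $\phi$ and is chosen in Step 4. By Lemma S.1,
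$$
\phi(z)=x+O(\|z-z(x)\|_\infty^m). \tag{S.9}
$$
The function $\phi$ is a polynomial in the $\ell(z_k)$ whose absolute coefficients have a finite sum $C_\eta$. Thus, $|\phi|\le C_\eta$, and for $r\ge1$ we can write
$$
\phi(z)^r=C_\eta^r\,\mathrm E\Big\{\sigma_r\prod_{v\in\mathcal L_r}\ell(v\cdot z)\Big\}. \tag{S.10}
$$
Here $\sigma_r$ is a random sign, and $\mathcal L_r$ is a random, possibly empty, list of at most $Nr$ unit coordinate vectors.

*Step 2: the first law.* We define Markov kernels $T_r$ on $\mathcal C$. For $r\ge1$, let $T_r(a,\cdot)$ be the average of $\rho[a,\mathcal L_r]$ over $\mathcal L_r$. Let $T_0(a,\cdot)$ be the average of $\rho[\mathcal L_1]$, read as the point mass at $a$ when the list is empty. Put $T=\sum_{r\ge0}2^{-r-1}T_r$.

Let $\rho_0$ be the point mass at $(1,0,0,\dots)$, and set
$$
\rho=\sum_{i\ge0}2^{-i-1}\rho_0T^i,\qquad P=\kappa*\rho .
$$
Then $\rho=(\rho_0+\rho T)/2$, so that
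$$
\rho\ge\rho_0/2,\qquad \rho T\le2\rho. \tag{S.11}
$$

Write $|a|=\sum_ka_k$. One transition increases $|\log|a||$ by at most the sum of the $|y_i|$ used in it, because the new value of $|a|$ is a convex combination of the numbers $e^{y_i}|a^i|$. The number of the $y_i$ in a transition and the number of transitions both have exponential tails. Hence,
$$
\int(\log|a|)^2P(da)<\infty. \tag{S.12}
$$
In particular, $W_P$ is finite.

*Step 3: the second law.* Put $F(z)=\int\ell(a\cdot z)\rho(da)$ and $F_0=F(1,1,\dots)\in(0,1)$. Define
$$
\Omega(z,t)=W_P(e^tz)-t+F_0t .
$$
Then $\partial_t\Omega(z,t)=F_0-F(e^tz)$. Cauchy's estimate justifies expanding $\kappa(y-t)$ in powers of $t$ for $|t|<1$. This gives $\ell(e^tv)=\sum_{r\ge0}(-t)^r\ell_r(v)/r!$, and so
$$
\Omega(z,\theta\phi(z))=W_P(z)+F_0\theta\phi(z)+\sum_{r\ge1}\frac{(-\theta\phi(z))^r}{r!}\int\ell_{r-1}(a\cdot z)\,\rho(da).
$$

We insert (S.10) and apply Lemma S.2 to each product. Up to an additive constant, the term $F_0\theta\phi$ equals $W_{Q_0}$ and the $r$th summand equals $W_{Q_r}$. The constants vanish for $r\ge2$. All the $Q_r$ have mass zero, and
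$$
|Q_0|\le C'_\eta\theta\;\kappa*(\rho T_0),\qquad |Q_r|\le(C'_\eta\theta)^r\,\kappa*(\rho T_r)\quad(r\ge1),
$$
where $C'_\eta$ does not depend on $\theta$. For small $\theta$, (S.11) shows that $Q=\sum_rQ_r$ satisfies
$$
|Q|\le\sum_r|Q_r|\le\tfrac14\kappa*(\rho T)\le P/2.
$$
Therefore, $\tilde P=P+Q$ is a probability measure with $P/2\le\tilde P\le3P/2$, and
$$
W_{\tilde P}(z)=\Omega(z,\theta\phi(z))+\text{constant}. \tag{S.13}
$$

*Step 4: the first coordinate.* Since $|t\ell'(t)|\le1$, we have $|F(z)-F(z')|\le\sup_k|\log(z_k/z_k')|$. By (S.11), $\partial F/\partial z_1\le\ell'(z_1)/2<0$. These bounds do not depend on $\eta$ or $\theta$. Hence, when both are small, the equation
$$
F(e^{\theta x}z(x))=F_0
$$
has a unique solution $z_1(x)$, and
$$
|z_1(x)-1|\le C(\eta+\theta),\qquad |z_1(x)-z_1(x')|\le C|x-x'|+C\sup_{k\ge2}|z_k(x)-z_k(x')|. \tag{S.14}
$$
With this choice, $|\partial_t\Omega(z,t)|\le C(\|z-z(x)\|_\infty+|t-\theta x|)$ near $(z(x),\theta x)$. By (S.9),
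$$
\Omega(z,\theta\phi(z))-\Omega(z,\theta x)=O(\|z-z(x)\|_\infty^{m+1}).
$$
Thus, (S.13) gives, for some number $c(x)$,
$$
W_{\tilde P}(z)=W_P(e^{\theta x}z)+c(x)+O(\|z-z(x)\|_\infty^{m+1}). \tag{S.15}
$$

*Step 5: the two models.* Let $\mathcal S_0=[0,1/2]$. Define the densities
$$
\zeta_0(s)=2\,\mathrm I(s\notin\mathcal S_0),\qquad \zeta_k(s)=(2+\cos4\pi ks)\,\mathrm I(s\in\mathcal S_0)\quad(k\ge1),
$$
and put
$$
v_x(s)=1+4\,\mathrm I(s\in\mathcal S_0)\sum_{k\ge1}(z_k(x)-1)\cos4\pi ks,\qquad \epsilon_a=\frac{\zeta_0+\sum_{k\ge1}a_k\zeta_k}{1+|a|}.
$$
Then $\langle v_x,\zeta_0\rangle=1$ and $\langle v_x,\zeta_k\rangle=z_k(x)$ for $k\ge1$. For small $\eta$ and $\theta$, we have $1/2\le v_x\le3/2$. Let $\xi$ be uniform on $[0,1]$. The two models have error $\epsilon_a$, with $a$ independent of $\xi$, and are given by
$$
a\sim P,\quad f(x)=\operatorname{clr}\big(e^{\theta x\mathrm I_{\mathcal S_0}}v_x\big);\qquad\qquad a\sim\tilde P,\quad \tilde f(x)=\operatorname{clr}(v_x).
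$$

The stated modulus of continuity follows from (S.1) and (S.14). We have $0<\inf_s\epsilon_a(s)\le\sup_s\epsilon_a(s)\le3$ and $|\log\epsilon_a|\le C+|\log|a||$. Hence, condition (A) holds, and (S.12) gives the moment condition. Moving the averages of $f$ and $\tilde f$ over $x$ into the errors preserves these properties and does not change the responses. The centered component maps differ by $\theta(x-1/2)(\mathrm I_{\mathcal S_0}-1/2)$.

It remains to compare the laws of the draws. Let $g$ be bounded and vanish outside $\mathcal S_0$, and put $u=(\langle gv_x,\zeta_k\rangle)_{k\ge1}\in\ell^\infty$. For small $t$,
$$
\begin{aligned}
\mathrm E\log(1+t\langle g,Y_x\rangle)&=W_P\big(e^{\theta x}(z(x)+tu)\big)-W_P\big(e^{\theta x}z(x)\big),\\
\mathrm E\log(1+t\langle g,\tilde Y_x\rangle)&=W_{\tilde P}(z(x)+tu)-W_{\tilde P}(z(x)).
\end{aligned}
$$
By (S.15), these differ by $O(|t|^{m+1})$. Therefore, $\mathrm E\langle g,Y_x\rangle^r=\mathrm E\langle g,\tilde Y_x\rangle^r$ for $r\le m$.

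Both responses integrate to one and are constant outside $\mathcal S_0$. For any bounded $g$, with average $\bar g$ outside $\mathcal S_0$, we thus have $\langle g,Y_x\rangle=\bar g+\langle(g-\bar g)\mathrm I_{\mathcal S_0},Y_x\rangle$, and likewise for $\tilde Y_x$. The equality of moments extends to all such $g$. Polarization gives $\mathrm E(Y_x^{\otimes m})=\mathrm E(\tilde Y_x^{\otimes m})$ for every $x$. ∎

## S.5 Proof of Proposition 1

Let $\xi$ be uniform, $g_0=\mathrm I_{[0,1/2]}-1/2$ and $\Lambda(t)=(1+e^{-t})^{-1}$. A density proportional to $e^{Zg_0}$ is constant on each half of $\mathcal S$ and gives mass $\Lambda(Z)$ to the first half. The law of $m$ draws thus depends only on the first $m$ moments of $\Lambda(Z)$.

For (i), compare $Z=x-1/2+U$, where $U$ is a symmetric random sign, with the nonrandom $\tilde Z=\Lambda^{-1}(\mathrm E\Lambda(x-1/2+U))$. A single draw has the same law in both cases. The component maps are analytic and centered. Their derivatives at $x=1/2$ are $g_0$ and $4\Lambda'(1)g_0\ne g_0$.

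For (ii), note that $\Lambda^{-1}$ is not a polynomial on $[1/3,2/3]$. Some finite signed measure on this interval therefore annihilates the polynomials of degree at most $m$, but not $\Lambda^{-1}$. Its normalized positive and negative parts give laws $P_0,P_1$ for $Z$ with different means and the same first $m$ moments of $\Lambda(Z)$. Let the law of $Z$ given $\xi=x$ be $P_0$ in one model and $(1-x)P_0+xP_1$ in the other. The observations have the same law. However, $\mathrm E(\operatorname{clr}(Y)\mid\xi=x)$ is constant in the first model and has a nonzero slope in the second. ∎

## S.6 Proof of Theorem 3

The squared error is at most $4B^2$, and $\delta^2\ge1/n$. By Lemma S.5, it suffices to consider large $n$ and the event $\mathcal E$. On this event, (2.1) gives
$$
\|A^{-1}\|_{\rm op}+\|\hat A^{-1}\|_{\rm op}\le C,\qquad \|\hat A^{-1}-A^{-1}\|_{\rm op}\le Ch
$$
uniformly on $D_j$.

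Put $N=\hat M-M$ and $R=f_j-\Pi f_j$. We evaluate all maps at $u_t$ and use dots for derivatives in $t$. By (3.1), $\dot M=A\Pi\dot f_j+\Pi\bar H\dot R$. Hence,
$$
\hat A^{-1}\dot{\hat M}-\Pi\dot f_j=-\hat A^{-1}(\hat A-A)A^{-1}\dot M+(\hat A^{-1}-A^{-1})\dot N+A^{-1}\dot N+A^{-1}\Pi\bar H\dot R. \tag{S.16}
$$
We bound the integral over $t$ of each term in the norm $\{\mathrm E(\|\cdot\|^2\mathrm I_{\mathcal E})\}^{1/2}$.

In the first term, $A^{-1}\dot M$ is nonrandom and bounded, so (S.3) gives the bound $C\delta$. The second term is at most $Ch\|\dot N\|$, so (S.3) again gives $C\delta$.

The last two terms have the form $G\dot F$, with $(G,F)=(A^{-1},N)$ and $(G,F)=(A^{-1}\Pi\bar H,R)$. By Lemma S.3 and $\nu>1$, we have $\|G\|_{\rm op}+\|\dot G\|_{\rm op}\le C$. Integration by parts gives
$$
\Big\|\int_0^1G\dot F\,dt\Big\|\le C\Big(\|F(u)\|+\|F(u')\|+\int_0^1\|F(u_t)\|\,dt\Big).
$$
By (S.3) for $N$ and (S.2) for $R$, each contributes at most $C\delta$.

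These bounds are uniform in $u$ and $u'$. By the centering, $\int_{D_j}\int_0^1\Pi\dot f_j\,dt\,du'=\Pi f_j(u)$. Minkowski's inequality now shows that (3.3) is within $C\delta$ of $\Pi f_j(u)$, and hence of $f_j(u)$. Since $\|f_j(u)\|\le B$, the final projection does not increase the error. ∎

## S.7 Proof of Theorem 4

Let $\xi$ be uniform on $D$ and let $f_k=0$ for $k\ne j$. Choose nonzero smooth functions $\psi$ and $\chi$ with integral zero, compactly supported in $(0,1)^L$ and $(0,1)^q$, respectively. We treat the two terms of $\delta_{n,m}$ separately.

First, put $r=(nm)^{-1/(2+L/\nu+q/\alpha)}$. Partition $D_j$ and $\mathcal S$ into cubes of sides $h=1/\lfloor r^{-1/\nu}\rfloor$ and $h'=1/\lfloor r^{-1/\alpha}\rfloor$, with corners $u_a$ and $s_b$. Take $\epsilon\equiv1$ and
$$
f_j(u)(s)=c_0r\sum_{a,b}\omega_{ab}\,\psi\Big(\frac{u-u_a}h\Big)\chi\Big(\frac{s-s_b}{h'}\Big),\qquad\omega_{ab}\in\{-1,1\}.
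$$
For small $c_0$, these models belong to $\mathcal P$. For bounded $g$ and $g'$, the Kullback-Leibler divergence between the densities proportional to $e^g$ and $e^{g'}$ is at most $C\|g-g'\|^2$. Changing one sign thus gives a divergence of at most $Cc_0^2\,nm\,r^2h^Lh'^q\le Cc_0^2$ for the whole sample. Pinsker's inequality and Assouad's lemma give the lower bound $cr^2$.

Next, put $r=n^{-\nu/(2\nu+L)}$ and $h=1/\lfloor r^{-1/\nu}\rfloor$. Take
$$
f_j(u)=\vartheta(u)\chi,\qquad \vartheta(u)=c_0r\sum_a\omega_a\psi\Big(\frac{u-u_a}h\Big),\qquad \epsilon\propto e^{Z\chi},
$$
where $Z$ has density $c_1^{-1}\cos^2(\pi t/2c_1)$ on $[-c_1,c_1]$. For small $c_1$ and $c_0$, these models belong to $\mathcal P$.

We reveal the pairs $(\xi^i,\vartheta(\xi^i_j)+Z^i)$. They determine the $Y^i$, so the draws carry no further information. The square root of the density of $Z$ is Lipschitz with compact support. Changing one sign therefore gives a squared Hellinger distance of at most $Cc_0^2\,nr^2h^L\le Cc_0^2$. Assouad's lemma again gives $cr^2$, even when the densities are perfectly observed.

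The larger of the two lower bounds is of order $\delta_{n,m}^2$. ∎
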